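# On the Number of Compressed Measurements over Finite Fields: A Short Proof for Dense and Sparse Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seong and Lee gave sufficient and necessary conditions for $L_0$ recovery from uniform random measurements over a finite field. They also observed numerically that sparse matrices do about as well, except on very sparse signals. We prove both conditions from a union bound, the pigeonhole principle and one telescoping sum, with no slack in the number of measurements. Neither Fano's inequality nor Stirling's formula is needed. One exchange of summations then handles sparse matrices and yields their sharp threshold.

*Keywords*—compressed sensing, finite fields, $L_0$ recovery, sparse random matrices

## I. Introduction

Compressed sensing (CS), developed by Candès and Tao [1] and Donoho [2], reconstructs a sparse vector from a few linear measurements. Over a field with $q$ elements, $M$ measurements can take only $q^M$ values. One therefore expects recovery to become possible once $q^M$ exceeds the number of admissible signals. The main theorem of Seong and Lee [3, Propositions 1 and 2] confirms this for uniform random matrices. Their further conclusion, that sparse matrices suffice unless the signal is "ultra" sparse, rests on numerical evaluation of an error bound.

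Several other works are close to ours. Draper and Malekpour [4] obtained error exponents for uniform matrices. Building on them, Tan, Balzano and Draper [5] treated low-rank matrices, using a union bound with an $\varepsilon$ of slack and Fano's inequality. Li, Bassi and Kieffer [6] proved matching conditions for Bayesian sources and non-uniform matrices by separating near from distant competitors. Zhao et al. [7] used the same separation in a binary hashing problem, and located the critical density up to a constant factor when $M$ is proportional to the signal length.

In this paper, we give a self-contained proof that avoids both entropy inequalities and the sorting of competitors by distance. Section III is the complete proof of the two propositions of [3]. The sufficient condition, as printed there, is false in some degenerate ranges, and Section V shows that we prove it in every case where it is true. Section IV proves the claim about sparse matrices by an argument of similar length.

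## II. Compressed Sampling over Finite Fields

We use the model of [3]. Fix a prime power $q$ and put $\theta=1-q^{-1}$. Let $\mathcal L_k$ be the set of vectors in $\mathbb F_q^N$ of Hamming weight $k$, so that $|\mathcal L_k|=\binom Nk(q-1)^k$. The signal $\mathbf x$ is uniform on $\mathcal L=\bigcup_{k=0}^K\mathcal L_k$, and we observe $\mathbf y=\mathbf A\mathbf x$. The $M\times N$ matrix $\mathbf A$ is independent of $\mathbf x$ and has i.i.d. entries with

$$\Pr\{A_{ij}=\alpha\}=\begin{cases}1-\gamma,&\alpha=0,\\ \gamma/(q-1),&\alpha\ne0,\end{cases}\tag{1}$$

where $0<\gamma\le\theta$. The matrix is uniform when $\gamma=\theta$.

The parameters $K$, $M$ and $\gamma$ may depend on $N$, and limits are taken as $N\to\infty$. We write $p=K/N$ and assume $0<p\le\theta$, returning to $p>\theta$ in Section V. The $q$-ary entropy function is

$$H(t)=t\log_q(q-1)-t\log_qt-(1-t)\log_q(1-t).$$

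It is concave, and increases from $0$ to $1$ on $[0,\theta]$. The sufficient condition [3, eq. (9)] is exactly $M\ge NH(p)$.

The $L_0$ decoder returns a sparsest solution $\hat{\mathbf x}$ of $\mathbf A\hat{\mathbf x}=\mathbf y$, with ties broken arbitrarily. The two error events are

$$\mathcal E_0=\{\hat{\mathbf x}\ne\mathbf x\},\qquad \mathcal E=\{\mathbf A\mathbf z=\mathbf A\mathbf x\text{ for some }\mathbf z\in\mathcal L\setminus\{\mathbf x\}\}.$$

Since $\hat{\mathbf x}\in\mathcal L$, we have $\mathcal E_0\subseteq\mathcal E$.

## III. Uniform Random Sensing Matrices

Let $\gamma=\theta$. For fixed $\mathbf z\ne\mathbf x$, the vector $\mathbf A(\mathbf z-\mathbf x)$ is uniform on $\mathbb F_q^M$. The union bound, as in [3]–[5], gives

$$\Pr\{\mathcal E\}\le|\mathcal L|\,q^{-M}.\tag{2}$$

It remains to estimate $|\mathcal L|$. Put $b_k(t)=\binom Nkt^k(1-t)^{N-k}$ and $b_{-1}=0$. The relation $(1-t)kb_k=t(N-k+1)b_{k-1}$ gives

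$$(tN-k)b_k=t(N-k)b_k-t(N-k+1)b_{k-1}.$$

Summing, we obtain an identity that goes back to de Moivre (see [8]):

$$\sum_{k=0}^K(tN-k)\,b_k(t)=t(N-K)\,b_K(t).\tag{3}$$

Using it at two values of $t$ yields

$$(\theta-p)|\mathcal L|\overset{(a)}{\le}(1-p)|\mathcal L_K|\overset{(b)}{\le}\frac{q^{NH(p)}}{\sqrt K}.\tag{4}$$

For (*a*), take $t=\theta$. Then $b_k=|\mathcal L_k|q^{-N}$, and each coefficient on the left of (3) is at least $(\theta-p)N$. For (*b*), take $t=p$. The right side of (3) is $K(1-p)|\mathcal L_K|q^{-NH(p)}$. The left side is at most the standard deviation of the binomial law, which is at most $\sqrt K$.

We also record the usual bound

$$|\mathcal L|\le q^{NH(p)}.\tag{5}$$

Indeed, giving each vector of weight $k$ the mass $(p/(q-1))^k(1-p)^{N-k}$ defines a probability distribution. The mass is nonincreasing in $k$ and equals $q^{-NH(p)}$ at $k=K$. Combining (2), (4) and (5) proves the following.

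**Proposition 1** (*Sufficient Condition*). Let $\gamma=\theta$. Then

$$\Pr\{\mathcal E_0\}\le\Pr\{\mathcal E\}\le\frac{q^{NH(p)-M}}{\max\{1,\sqrt K(\theta-p)\}}.\tag{6}$$

In particular, $M\ge NH(p)$ implies $\Pr\{\mathcal E\}\to0$ whenever $\sqrt K(\theta-p)\to\infty$, for example when $K\to\infty$ and $\limsup K/N<\theta$. Without this assumption, $M-NH(p)\to\infty$ suffices.

For the converse, fix $\mathbf A$ and any randomness used by the decoder. The decoder has at most $q^M$ possible inputs, so it is correct on at most $q^M$ signals. Hence

$$\Pr\{\mathcal E_0\}\ge1-\frac{q^M}{|\mathcal L|}\ge1-\frac{q^M}{|\mathcal L_K|}.\tag{7}$$

**Proposition 2** (*Necessary Condition*). For any $\gamma$, any $K\le N$ and any decoder, if

$$M<\log_q\left[(q-1)^K\binom NK\right]-1,$$

then $\Pr\{\mathcal E_0\}>1-q^{-1}\ge1/2$.

The two conditions match. The ratio $b_k(p)/b_{k-1}(p)$ is at least $1$ exactly when $k\le K$, so $b_K(p)\ge1/(N+1)$. In other words,

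$$|\mathcal L_K|\ge q^{NH(p)}/(N+1).\tag{8}$$

The two thresholds on $M/N$ therefore differ by $O(N^{-1}\log N)$.

## IV. Sparse Random Sensing Matrices

Now let $0<\gamma\le\theta$ and put $\rho=1-\gamma/\theta$. An entry with law (1) can be generated by drawing a uniform field element and erasing it to zero with probability $\rho$. If $\mathbf d$ has weight $h\ge1$, its product with a row is uniform unless all $h$ relevant entries were erased. Thus

$$\Pr\{\mathbf A\mathbf d=0\}=\left(\rho^h+\frac{1-\rho^h}{q}\right)^M=(1-\theta+\theta\rho^h)^M=\mathbb E\,\rho^{hJ},\tag{9}$$

where $J$ is binomial with parameters $M$ and $\theta$, and $0^0=1$.

The key step is to sum over the competitors *before* averaging over $J$. For $0\le t\le1$, the sum of $t^{\|\mathbf z-\mathbf x\|_0}$ over $\mathbf z\in\mathcal L\setminus\{\mathbf x\}$ is at most $|\mathcal L|$. It is also at most the sum over all $\mathbf z\ne\mathbf x$, which is $(1+(q-1)t)^N-1\le e^{qNt}-1$. Taking $t=\rho^J$, the union bound becomes

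$$\Pr\{\mathcal E\}\le\mathbb E\min\left\{|\mathcal L|,\ \exp(qN\rho^J)-1\right\}.\tag{10}$$

For uniform matrices only $J=0$ contributes, and (10) reduces to (2).

Suppose that $\gamma K\to\infty$ and $M\ge(1+\varepsilon)M^*$ for a fixed $\varepsilon>0$, where

$$M^*=\max\left\{NH(p),\ \frac{\ln N}{\gamma}\right\}.\tag{11}$$

Concavity and the definition of $H$ give, respectively,

$$NH(p)\ge K,\qquad NH(p)\ge K\log_q(1/p).\tag{12}$$

In particular, $M\ge K\to\infty$.

Fix $0<s<\theta$. Since $J$ is distributed as the weight of a uniform vector in $\mathbb F_q^M$, the bound (5) in dimension $M$ gives $\Pr\{J\le sM\}\le q^{-M(1-H(s))}$. On the other hand, $J>sM$ implies

$$qN\rho^J\le u(s):=qNe^{-s\gamma M/\theta}.$$

Choose constants $0<s_1<s_2<\theta$ with $H(s_1)<\varepsilon/(1+\varepsilon)$ and $(1+\varepsilon)s_2>\theta$. Cutting the expectation (10) at $s_1M$ and $s_2M$ gives

$$\Pr\{\mathcal E\}\le|\mathcal L|\,q^{-M(1-H(s_1))}+e^{u(s_1)}q^{-M(1-H(s_2))}+\left(e^{u(s_2)}-1\right).\tag{13}$$

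The first term tends to zero because $|\mathcal L|\le q^{M/(1+\varepsilon)}$ by (5). The second tends to zero because (12), $p\le\theta<1$ and $\gamma K\to\infty$ give

$$u(s_1)\le qK\,p^{\,s_1\gamma K/(\theta\ln q)-1}=o(M).$$

The third tends to zero because $u(s_2)\le qN^{1-(1+\varepsilon)s_2/\theta}$. We have proved the following.

**Proposition 3** (*Sufficient Condition, Sparse Matrices*). Let $\gamma K\to\infty$ and fix $\varepsilon>0$. If $M\ge(1+\varepsilon)M^*$, then $\Pr\{\mathcal E\}\to0$.

Next, we check that $M^*$ cannot be lowered. Keep $\gamma K\to\infty$ and let $M\le(1-\varepsilon)M^*$ with $0<\varepsilon<1$. By passing to subsequences, we may treat two cases separately.

If $M\le(1-\varepsilon/2)NH(p)$, then (7) and (8) bound the success probability by $(N+1)q^{-\varepsilon NH(p)/2}$. This tends to zero because $NH(p)/\ln N\to\infty$. To see the latter, use the first bound in (12) when $K\ge\sqrt N$ and the second otherwise.

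In the remaining case, $M^*=\gamma^{-1}\ln N$, so $\gamma NH(p)\le\ln N$. The second bound in (12) gives $K=N^{1-o(1)}$, and the first then gives $\gamma\to0$. The columns of $\mathbf A$ therefore vanish independently, each with probability

$$(1-\gamma)^M\ge N^{-1+\varepsilon-o(1)}.$$

Since $|\mathcal L_k|$ is nondecreasing for $k\le K$, the signal has at least $K/\ln N=N^{1-o(1)}$ nonzero entries with probability $1-o(1)$. It always has at least $N/q$ zero entries. By Chebyshev's inequality, with probability $1-o(1)$ there is a zero column inside the support of $\mathbf x$, and there are at least $N^{\varepsilon/2}$ outside it.

Moving the entry of $\mathbf x$ at the former position to any of the latter changes neither its weight nor $\mathbf y$. All signals consistent with $(\mathbf A,\mathbf y)$ are equally likely, so the success probability is at most $N^{-\varepsilon/2}+o(1)$.

**Proposition 4** (*Necessary Condition, Sparse Matrices*). Let $\gamma K\to\infty$ and fix $0<\varepsilon<1$. If $M\le(1-\varepsilon)M^*$, then $\Pr\{\mathcal E_0\}\to1$ for every decoder.

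## V. Discussions

We first show that Proposition 1 has full strength. The statement in [3] places no restriction on $K$, although the bound derived there, [3, eq. (8)], equals $K$ when $M=NH(p)$. Some restriction is unavoidable.

Let $\gamma=\theta$ and fix $\mathbf x$. Among the nonzero differences $\mathbf d=\mathbf z-\mathbf x$ with $\mathbf z\in\mathcal L$, choose at least $(|\mathcal L|-1)/(q-1)$ that are pairwise non-proportional. The corresponding events $\{\mathbf A\mathbf d=0\}$ are pairwise independent. The number that occur has mean $\mu\ge(|\mathcal L|-1)q^{-M}/(q-1)$ and second moment at most $\mu+\mu^2$. Cauchy–Schwarz gives $\Pr\{\mathcal E\}\ge\mu/(1+\mu)$; pairwise independence is used similarly in [5]. Thus $\Pr\{\mathcal E\}\to0$ requires $|\mathcal L|q^{-M}\to0$.

Suppose that $\sqrt K(\theta-p)$ is bounded above along a subsequence. Along a further subsequence, one of two things happens.

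*i*) $K$ is bounded. Then $|\mathcal L|\ge((q-1)N/K)^K\ge e^{-K}q^{NH(p)}$.

*ii*) $K\ge\theta N-O(\sqrt N)$. Then the central limit theorem gives $|\mathcal L|\ge cq^N\ge cq^{NH(p)}$ for some $c>0$.

In both cases, $\Pr\{\mathcal E\}\to0$ forces $M-NH(p)\to\infty$. Consequently, for $p\le\theta$ and $M\ge NH(p)$, the probability $\Pr\{\mathcal E\}$ tends to zero *if and only if* the right side of (6) does. For $p>\theta$, the estimate in *ii*) shows that it cannot tend to zero under the standing assumption $M<N$ of [3].

Next, Propositions 3 and 4 give "ultra" sparse a precise meaning. Take $\gamma=C\ln N/N$, as in the plots of [3], and let $K/N\to\kappa\in(0,\theta]$. The critical compression ratio is

$$\lim M^*/N=\max\{H(\kappa),\,1/C\}.$$

Sparse sampling thus attains the dense ratio exactly when $H(\kappa)\ge1/C$. Below that level, zero columns are the obstruction. The same obstruction is used in [7], and Abdalla [9] discusses a condition shaped like (11), with unspecified constants, for real matrices.

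Finally, we specify what has been simplified. For uniform matrices, the one-line bounds (2) and (7) are folklore, and we neither claim nor shorten them. The remaining work at the threshold $M=NH(p)$ is to prove $|\mathcal L|=o(q^{NH(p)})$. The textbook route combines a geometric series with Stirling's formula. Here the single identity (3), whose use for binomial estimates is itself classical [8], replaces both.

The larger saving is for sparse matrices. Inequality (10) replaces the triple-sum enumeration [3, eq. (15)] and the distance decompositions of [6], [7] by the tails of one binomial variable. It also reaches further than [6, Proposition 2]. In the noiseless case, that bound charges $(1-\gamma)^M$ to every near competitor, which is only polynomially small when $\gamma=C\ln N/N$. The exchange of sums behind (10) is an averaged MacWilliams identity, and such first-moment formulas are familiar from the study of ranks of random matrices [10], [11]. Our addition is to cap the inner sum at $|\mathcal L|$, which is enough to give the sharp recovery threshold.

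## VI. Conclusions

We reproved the recovery conditions of Seong and Lee with two counting bounds and one telescoping sum. The sufficient condition is obtained without slack wherever it is true, and the necessary condition comes with error probability above $1-q^{-1}$. Reversing the order of summation in the union bound extends the proof to sparse matrices. Whenever $\gamma K\to\infty$, the number of measurements required is asymptotically $\max\{NH(K/N),\gamma^{-1}\ln N\}$.
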